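# Backward Error and Ranked Listing of UPGMA Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far a dissimilarity matrix on $n$ elements must be moved, in the maximum norm, before a closest-pair clustering algorithm can return a given hierarchy. For UPGMA, WPGMA, single linkage and complete linkage, assuming unit-cost arithmetic, we compute this *backward error* in $O(n^2)$ time. We also list all hierarchies in nondecreasing order of backward error, with delay $O(n^2\log n)$. Finally, we bound the backward error caused by rounding. For UPGMA on integer inputs, with every reduction rounded up, its worst-case value is exactly $(n-3)/4$.

**Key Words:** Hierarchical clustering, UPGMA, backward error, ranked enumeration, input-output specification

## 1 Introduction

An agglomerative clustering algorithm reports a single hierarchy, although a tie or a slight change in the data might have produced another. In this paper we measure how close each of the other hierarchies comes to being the answer, and we show how to find the closest ones.

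The input is a real dissimilarity matrix $D$ over a set $S$ of $n$ elements. Starting from singletons, the algorithm repeatedly joins two clusters $A,B$. It sets the dissimilarity between their union and any other cluster $K$ to $F_{|A|,|B|}(D(A,K),D(B,K))$, where $F$ is a *reduction formula* with $F_{a,b}(x,y)=F_{b,a}(y,x)$. The usual examples are

$$\textbf{UPGMA: }\frac{ax+by}{a+b},\qquad \textbf{WPGMA: }\frac{x+y}{2},\qquad \textbf{single: }\min\{x,y\},\qquad \textbf{complete: }\max\{x,y\}. \tag{1}$$

A *globally closest pair* (GCP) execution always joins a pair of least dissimilarity. We write $\mathrm{Out}(D)$ for the set of hierarchies that such executions return, over all ways of breaking ties. A *locally closest pair* (LCP) execution may join any two clusters that are nearest neighbors of each other. The $O(n^2)$ nearest-neighbor-chain algorithm [16] is of this kind.

A formula is *convex* if $F(x,y)$ lies between $x$ and $y$. It is *commutative* if two joins on four distinct clusters give the same matrix in either order. Gronau and Moran [8, Theorem 3.3] proved that, for a convex and commutative formula, every LCP execution on $D$ returns a member of $\mathrm{Out}(D)$; see also [15]. They also observed that rounding the UPGMA formula upwards destroys commutativity, after which the two schemes can disagree.

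Their example raises a question. A rounded execution may return the wrong hierarchy for $D$, but is it the right hierarchy for a nearby matrix? Following the terminology of numerical analysis [9], we define the *backward error* of a hierarchy $H$ as

$$\beta(H)=\min\{\,\|D'-D\|_\infty : H\in\mathrm{Out}(D')\,\}, \tag{2}$$

where $D'$ ranges over all real dissimilarity matrices on $S$.

We call a formula *regular* if it is convex, commutative, nondecreasing in both arguments, and satisfies $F(x+c,y+c)=F(x,y)+c$. Regular formulae are continuous. They include the four formulae in (1), but not Ward's. Charging unit cost for arithmetic, comparisons and evaluations of $F$, we prove the following for every regular formula.

- The backward error of a given hierarchy can be computed in $O(n^2)$ time (Theorem 2.3).
- All hierarchies can be listed in nondecreasing order of backward error, without repetition and with delay $O(n^2\log n)$ (Theorem 3.5). Thus each further hierarchy costs only a logarithmic factor more than reading the input. The list begins with $\mathrm{Out}(D)$.
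- If every reduction errs by at most $u$, then every LCP execution on $n\ge3$ elements has backward error at most $(n-3)u$ (Theorem 4.1).

For the rounded formula of [8], on integer inputs, the worst case is exactly $(n-3)/4$ under both schemes. For WPGMA on integer inputs it is $\Theta(\log n)$ when rounding up and $(n-3)/4$ when rounding down (Theorem 4.2).

The closest earlier work on (2) is that of Davidson and Sullivant [5]. They showed that the inputs on which UPGMA returns $H$ form a union of polyhedral cones, one for each order of the joins of $H$, and that this union need not be convex. Their description gives $\beta(H)$ by one linear program per order, and there may be exponentially many orders. Finding an $\ell_\infty$-nearest *ultrametric* [6, 4, 3] is a different problem, since the matrix $D'$ in (2) may be far from ultrametric. From that literature we borrow the device of solving a one-sided problem and then shifting by half the error.

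Multiple outputs caused by ties have long been a practical concern [2]. They have been handled by permuting the input [18], by joining tied clusters simultaneously [7], and, for complete linkage, by describing all outputs through linear inequalities [11]. Following every branch of every tie can produce the same hierarchy exponentially many times. For UPGMA we know of no earlier polynomial-time algorithm for (2), and of no polynomial-delay listing even of $\mathrm{Out}(D)$.

Section 2 derives a formula for the backward error. Section 3 uses it to list hierarchies, and Section 4 treats rounding.

## 2 Computing the Backward Error

From now on $F$ is regular, and we omit its subscripts. WPGMA dissimilarities depend on how a cluster was assembled, so a *cluster* will mean an unordered rooted binary tree whose leaves are distinct elements of $S$. For clusters $A,B$ with disjoint element sets, $AB$ is the cluster with *parts* $A$ and $B$. A cluster *contains* each of its subtrees, itself included. By commutativity, the rule $D(AB,K)=F(D(A,K),D(B,K))$ extends $D$ unambiguously to all pairs of disjoint clusters.

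A *forest* consists of clusters that partition $S$, called its *roots*, together with all their subtrees. A *hierarchy* is a forest with one root. A cluster is *available* in a forest $P$ if its parts are two roots of $P$. Adding an available cluster $C$ gives the forest $P+C$.

Let $\mu_D(P)$ be the least dissimilarity between two roots of $P$. We drop the subscript for the input matrix. By convexity,

$$D(K,K')\ge\mu_D(P)\quad\text{whenever }K,K'\text{ are disjoint and assembled from roots of }P. \tag{3}$$

In particular, $\mu_D$ cannot decrease as a forest grows. The first lemma is a variant of [8, Lemma 3.1].

**Lemma 2.1.** *Let $H\in\mathrm{Out}(D')$ and let $P\subsetneq H$ be a forest. Then some cluster $AB\in H$ is available in $P$ and satisfies $D'(A,B)=\mu_{D'}(P)$.*

*Proof.* Take a GCP execution on $D'$ that returns $H$. Let $AB$ be the first cluster it forms outside $P$, and let $Q\subseteq P$ be its forest just before that join. Then $A$ and $B$ are roots of $P$, and $D'(A,B)=\mu_{D'}(Q)\le\mu_{D'}(P)$. $\square$

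Adding a constant to a matrix does not change its outputs. Hence $2\beta(H)$ is the least $\varepsilon$ for which $H\in\mathrm{Out}(D')$ for some $D'$ with $D\le D'\le D+\varepsilon$. We look for such a matrix by raising entries just enough to make each join locally closest.

Consider forests $P_0,\dots,P_m$, where $P_0$ consists of the singletons, $P_t=P_{t-1}+C_t$ and $C_t=A_tB_t$. Define $\ell$ on the pairs of roots of these forests as follows. On singletons, $\ell=D$. Put $\ell_t=\ell(A_t,B_t)$, and for each root $K\ne A_t,B_t$ of $P_{t-1}$ put

$$\ell(C_t,K)=F\big(\max\{\ell(A_t,K),\ell_t\},\ \max\{\ell(B_t,K),\ell_t\}\big). \tag{4}$$

**Lemma 2.2.** *Suppose that $\varepsilon\ge0$, and that $\ell_t\le\min\{D(A_t,K),D(B_t,K)\}+\varepsilon$ for all such $t$ and $K$. Then $\ell\le D+\varepsilon$ wherever $\ell$ is defined. If $P_m$ is a hierarchy, then $P_m\in\mathrm{Out}(D')$ for some $D'$ with $D\le D'\le D+\varepsilon$.*

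*Proof.* By induction and the hypothesis, the arguments of $F$ in (4) are at most $D(A_t,K)+\varepsilon$ and $D(B_t,K)+\varepsilon$. Hence $\ell(C_t,K)\le D(C_t,K)+\varepsilon$.

For the second claim we construct, for $t=m,\dots,0$, a matrix $M_t$ on the roots of $P_t$ with $\ell\le M_t\le D+\varepsilon$. The matrix $M_m$ is empty. Given $M_t$, copy the entries that do not involve $C_t$, and set $M_{t-1}(A_t,B_t)=\ell_t$. For each other root $K$, consider the nonempty rectangle

$$\max\{\ell(A_t,K),\ell_t\}\le x\le D(A_t,K)+\varepsilon,\qquad \max\{\ell(B_t,K),\ell_t\}\le y\le D(B_t,K)+\varepsilon .$$

On it, $F$ takes every value between $\ell(C_t,K)$ and $D(C_t,K)+\varepsilon$. Choose a point with $F(x,y)=M_t(C_t,K)$, and set $M_{t-1}(A_t,K)=x$ and $M_{t-1}(B_t,K)=y$.

The pair $A_t,B_t$ is locally closest in $M_{t-1}$, and joining it yields $M_t$. Thus an LCP execution on $D'=M_0$ returns $P_m$, and [8, Theorem 3.3] gives $P_m\in\mathrm{Out}(D')$. $\square$

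It remains to choose the order of the joins. For this purpose we define a *height* $h$ and a linear order $\prec$ on all clusters over $S$, by simultaneous induction on their size.

Singletons have height $-\infty$ and come first, in a fixed order. A cluster of two elements $i,j$ has height $D(i,j)$. If $A=A_1A_2$ and $A\succ B$, then

$$h(AB)=F\big(\max\{h(A_1B),h(A)\},\ \max\{h(A_2B),h(A)\}\big). \tag{5}$$

Non-singletons are compared lexicographically by height, size, $\prec$-greater part and $\prec$-smaller part. Convexity gives $h(AB)\ge h(A)\ge h(B)$ in (5), so *every cluster comes after its parts*. Applied to clusters, the words "least" and "increasing" always refer to $\prec$.

For a forest $P$ and a non-singleton $C$, the set $P_{\prec C}=\{K\in P:K\prec C\}$ is therefore a forest. Define

$$\varepsilon(P)=\max\Big(\{0\}\cup\{\,h(C)-\mu(P_{\prec C}) : C\in P,\ |C|>1\,\}\Big). \tag{6}$$

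When the clusters of $P$ are formed in increasing order, (4) coincides with (5). Then $\ell(K,K')=h(KK')$, and the hypothesis of Lemma 2.2 holds with $\varepsilon=\varepsilon(P)$. In particular,

$$h(KK')\le D(K,K')+\varepsilon(P)\quad\text{for distinct roots }K,K'\text{ of }P. \tag{7}$$

Table 1 carries out this computation for a hierarchy.

---

**Input:** A dissimilarity matrix $D$ and a hierarchy $H$.

**Initialization:** Let the singletons be the roots. Set $L\leftarrow D$ and $\varepsilon\leftarrow0$.

**Loop:** While there are at least two roots:

1. **Selection:** Among the available clusters $AB$ that belong to $H$, take one with least $L(A,B)$, breaking ties by $\prec$.
2. **Raising:** For every other root $K$ and each $J\in\{A,B\}$, set $L(J,K)\leftarrow\max\{L(J,K),L(A,B)\}$ and $\varepsilon\leftarrow\max\{\varepsilon,\,L(A,B)-D(J,K)\}$.
3. **Reduction:** Join $A$ and $B$, and reduce both $L$ and $D$ by $F$.

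**Finalize:** Return $\varepsilon/2$.

---

Table 1: Computing the backward error of a hierarchy.

**Theorem 2.3.** *For every regular formula and every hierarchy $H$, we have $\beta(H)=\varepsilon(H)/2$. The algorithm in Table 1 computes this value in $O(n^2)$ time. For the formulae in (1), a matrix attaining the minimum in (2) can be found in the same time.*

*Proof.* Let $C_1\prec\dots\prec C_{n-1}$ be the non-singleton clusters of $H$, and let $P_0,\dots,P_{n-1}$ be the corresponding forests. The algorithm forms the clusters in this order, because $C_t$ is the least cluster of $H$ available in $P_{t-1}$. Its final value $\varepsilon^*$ of $\varepsilon$ is the least one satisfying the hypothesis of Lemma 2.2. Hence $2\beta(H)\le\varepsilon^*\le\varepsilon(H)$.

Conversely, suppose that $D\le D'\le D+\varepsilon$ and $H\in\mathrm{Out}(D')$. We show by induction on $t$ that $D'(K,K')\ge h(KK')$ for all distinct roots $K,K'$ of $P_t$. This is clear for $t=0$, so assume it for $t-1$. Lemma 2.1 gives a cluster $AB\in H$, available in $P_{t-1}$, with

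$$\mu_{D'}(P_{t-1})=D'(A,B)\ge h(AB)\ge h(C_t).$$

Thus $D'(A_t,K)\ge\max\{h(A_tK),h(C_t)\}$ for every other root $K$, and likewise for $B_t$. Monotonicity and (5) complete the induction.

The same display shows that $h(C_t)\le\mu_{D'}(P_{t-1})\le\mu(P_{t-1})+\varepsilon$ for every $t$. So $\varepsilon(H)\le\varepsilon$, and therefore $\varepsilon(H)\le2\beta(H)$.

Each iteration takes $O(n)$ time. Ties are resolved in constant time per comparison, since the roots were created in increasing order. A nearest matrix is $M_0-\beta(H)$, with $M_0$ as in Lemma 2.2. For the formulae in (1), each equation $F(x,y)=M_t(C_t,K)$ is solved in constant time. $\square$

**Discussion:** The formulae in (1) also commute with multiplication by positive constants, so $\log F(e^x,e^y)$ is regular for each of them. On positive matrices, Theorems 2.3, 3.5 and 4.1 therefore also apply to the relative distance $\max_{i,j}|\log(D'(i,j)/D(i,j))|$. The algorithms then use ratios in place of differences.

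## 3 Listing Hierarchies by Backward Error

We arrange all hierarchies in a rooted tree in which $\varepsilon$ never decreases from parent to child. This is a reverse search [1], and our parent rule is modeled on the lexicographic rule for maximal independent sets [10]. The main task is to find all children of a hierarchy, with their backward errors, in nearly quadratic time.

The *completion* $G(P)$ of a forest $P$ is obtained by repeatedly adding the least available cluster.

**Lemma 3.1.** *For every forest $P$ we have $\varepsilon(G(P))\le\varepsilon(P)$. Given the clusters of $P$ in increasing order, $G(P)$ can be computed in $O(n^2\log n)$ time and $O(n^2)$ space.*

*Proof.* Let $C^*$ be the least cluster available in $P$. Adding it cannot increase any existing term in (6), by (3). It remains to bound the new term $h(C^*)-\mu(P_{\prec C^*})$.

If some cluster of $P$ comes after $C^*$, let $C$ be the least one. Then $P_{\prec C}=P_{\prec C^*}$ and $h(C^*)\le h(C)$, so the new term is at most $\varepsilon(P)$. Otherwise $P_{\prec C^*}=P$. Choose roots $K,K'$ with $D(K,K')=\mu(P)$. By (7), $h(C^*)\le h(KK')\le\mu(P)+\varepsilon(P)$. In both cases $\varepsilon(P+C^*)\le\varepsilon(P)$, and the first claim follows by induction.

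To compute $G(P)$, maintain the ranks of the clusters of the current forest, the heights $h(KK')$ for all its disjoint clusters $K,K'$, and a heap of the available clusters. Two such joins are compared in constant time. When a cluster $C$ is added, (5) gives all the heights $h(CK)$, in increasing order of $K$, in $O(n)$ time. There are $O(n^2)$ heap operations in total. $\square$

Call a forest *settled* if every available cluster comes after all clusters of the forest. Adding the least available cluster preserves this property. Hence the completion of a settled forest adds clusters in increasing order, all after the existing ones. Let $H_0$ be the completion of the forest of singletons, which is settled. By Lemma 3.1, $\varepsilon(H_0)=0$.

**Definition 3.2** (Pivot and parent). *For a hierarchy $Y\ne H_0$, its pivot is the greatest non-singleton $E\in Y$ that is not the least cluster available in $Y_{\prec E}$. The parent of $Y$ is $G(Y_{\prec E})$.*

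A *candidate* of a hierarchy $X$ is a pair $\{A,B\}$ of disjoint clusters of $X$ with $AB\notin X$. Let $X[A,B]$ be the forest obtained from $X_{\prec AB}$ by deleting every cluster that properly contains $A$ or $B$. Both $A$ and $B$ are roots of this forest.

**Lemma 3.3.** *The parent relation is a tree on all hierarchies, rooted at $H_0$, along which $\varepsilon$ is nondecreasing. The children of $X$ correspond bijectively to the candidates $\{A,B\}$ of $X$ for which $P=X[A,B]$ and $E=AB$ satisfy:*

*(a) $G(P)=X$;*

*(b) $P+E$ is settled.*

*The corresponding child is $Y=G(P+E)$, and $\varepsilon(Y)=\max\{\varepsilon(P),\,h(E)-\mu(P)\}$.*

*Proof.* Let $Y$ have pivot $E=AB$, and put $P=Y_{\prec E}$ and $X=G(P)$. Each cluster of $Y$ after $E$ is the least available one in its turn. So $Y=G(P+E)$, and (b) holds. By (6) and Lemma 3.1,

$$\varepsilon(X)\le\varepsilon(P)\le\varepsilon(P+E)=\varepsilon(Y),$$

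and $\varepsilon(P+E)$ has the stated value.

The least cluster available in $P$ precedes $E$ and belongs to $X$, so $X_{\prec E}\supsetneq Y_{\prec E}$. Hence the least cluster on which $X$ and $Y$ differ belongs to $X$. This says that a parent lexicographically precedes its child, so repeatedly taking parents leads to $H_0$.

Next we show that $P=X[A,B]$. Clearly $P\subseteq X[A,B]$. Suppose that $C$ is a least cluster of $X[A,B]\setminus P$. Its parts are roots of $P$, and they differ from $A$ and $B$. Then $C$ is available in $P+E$ and precedes $E$, contradicting (b). Finally, $E\notin X$, since otherwise $P=X[A,B]=X_{\prec E}$, which we have excluded.

Conversely, let a candidate satisfy (a) and (b), and put $Y=G(P+E)$. By (b), $Y_{\prec E}=P$, and each cluster of $Y$ after $E$ is the least available one in its turn. The cluster $E$ is not the least available in $P$, because $E\notin X=G(P)$. So $Y$ has pivot $E$ and parent $X$. Distinct candidates give distinct pivots, and hence distinct children. $\square$

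Testing each candidate by running a completion would take $O(n^4\log n)$ time in total. The next lemma reduces each test to a binary search and a constant number of table lookups.

**Lemma 3.4.** *Given $X$, the candidates that correspond to children, and the values of $\varepsilon$ for these children, can be computed in $O(n^2\log n)$ time and $O(n^2)$ space.*

*Proof.* Let $C_1\prec\dots\prec C_{n-1}$ be the non-singleton clusters of $X$. For $K\in X$ other than the root, let $K^+$ be the cluster of $X$ of which $K$ is a part. For $0\le t\le n-1$ and $A\in X$, define the following sets of non-root clusters:

$$T_t=\{K:K^+\in\{C_{t+1},\dots,C_{n-1}\}\},\qquad T'_t=\{K:K^+\in\{C_1,\dots,C_t\}\},$$

$$U_A=\{K:K^+\text{ properly contains }A\},\qquad V_A=\{K\in U_A:K\text{ does not contain }A\}.$$

The members of $V_A$ are the siblings of $A$ and of its ancestors. They partition the elements outside $A$.

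Fix a candidate $\{A,B\}$, and put $E=AB$ and $P=X[A,B]$. Let $t$ be the number of indices $i$ with $C_i\prec E$, found by binary search. Put

$$U=T_t\cup U_A\cup U_B=\{K:K^+\notin P\}.$$

This set includes the roots of $P$, and all its members are assembled from those roots. By (3),

$$\mu(P)=\min\{D(K,K'):K,K'\in U\text{ disjoint}\}. \tag{8}$$

*Testing (a).* Call a pair of disjoint clusters $K,K'\in X$ *blocking* if $KK'\prec K^+$ and $KK'\prec K'^+$. We claim that (a) holds if and only if $U$ includes no blocking pair.

Let $Q$ be a forest with $P\subseteq Q\subsetneq X$, and let $C$ be the least cluster of $X\setminus Q$. Then $C$ is available in $Q$, and $C\preceq K^+$ for every root $K$ of $Q$. If some available cluster precedes $C$, its parts form a blocking pair in $U$. So if there is no such pair, the completion of $P$ adds exactly the clusters of $X\setminus P$.

Conversely, if $G(P)=X$, then the completion adds the clusters of $X\setminus P$ in increasing order. Suppose that $K,K'\in U$ is a blocking pair with $K^+\preceq K'^+$. Since $K'\prec KK'\prec K^+$, both $K$ and $K'$ are roots just before $K^+$ is added. The completion would then have preferred $KK'$, a contradiction.

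*Testing (b).* Every cluster with $E$ as a part comes after $E$. So (b) fails exactly when $KK'\prec E$ for two roots $K,K'$ of $P$ other than $A$ and $B$.

Put $W=T_t\cup V_A\cup V_B$. Let $Z$ consist of at most four clusters: the root of $X_{\prec E}$ containing $A$, the root of $X_{\prec E}$ containing $B$, the member of $V_A$ containing $B$, and the member of $V_B$ containing $A$.

A root of $P$ other than $A,B$ belongs to $U$ and contains neither $A$ nor $B$, so it lies in $W\setminus Z$. Conversely, let $K\in W\setminus Z$ with $K\prec E$. If $K\in T_t$, then $K$ is a root of $X_{\prec E}$. In this case, and also when $K\in V_A\cup V_B$, the choice of $Z$ ensures that $K$ contains neither $A$ nor $B$. Hence $K\in P$ and $K^+\notin P$, so $K$ is a root of $P$ other than $A,B$.

Since $KK'\prec E$ implies $K,K'\prec E$, we conclude that (b) fails exactly when $KK'\prec E$ for some disjoint $K,K'\in W\setminus Z$.

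*Computing the value.* Assume (a) and (b), and let $Y$ be the child. Put

$$\rho=\max\{\,h(K'^+)-D(K,K') : K\in U_A\cup U_B,\ K'\in T'_t,\ K,K'\text{ disjoint}\,\},$$

with $\max\emptyset=-\infty$. We claim that

$$\varepsilon(Y)=\max\{\varepsilon(X),\ h(E)-\mu(P),\ \rho\}. \tag{9}$$

By Lemma 3.3, the first two quantities on the right are at most $\varepsilon(Y)$. Consider a term of $\rho$, and note that $K'^+\prec E$. If $K'\in U$, the term is at most $h(E)-\mu(P)$, by (8). Otherwise $C=K'^+$ belongs to $P$, and both $K$ and $K'$ are assembled from roots of $P_{\prec C}$. The term is then at most $h(C)-\mu(P_{\prec C})\le\varepsilon(P)$. This proves "$\ge$" in (9).

For "$\le$", it suffices to bound $\varepsilon(P)$. Take a non-singleton $C\in P$, and roots $K,K'$ of $P_{\prec C}$ with $D(K,K')=\mu(P_{\prec C})$. If $K^+\succeq C$ and $K'^+\succeq C$, then $K$ and $K'$ are roots of $X_{\prec C}$, so $h(C)-D(K,K')\le\varepsilon(X)$.

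Otherwise, say $K^+\prec C$. Then $K^+\notin P$ and $K^+\prec E$, so $K\in U_A\cup U_B$. If $K'\in U$, then $h(C)-D(K,K')\le h(E)-\mu(P)$. If not, then $K'^+\in P$, so $C\preceq K'^+\prec E$ and $h(C)-D(K,K')\le\rho$. This proves (9).

*The tables.* Compute $\varepsilon(X)$, and tabulate $D(K,K')$ and $h(KK')$ for all disjoint $K,K'\in X$. This takes $O(n^2)$ time. So does tabulating the members of $Z$, which depend only on $(t,A)$, $(t,B)$ or $(A,B)$.

Let $\mathcal N$ be the family of the $O(n)$ sets $T_t,T'_t,U_A,V_A$. Each nonempty $N\in\mathcal N$ arises from a smaller set $N^-\in\mathcal N$ by adding at most two clusters. Write $\Pi(N,N')$ for the set of disjoint pairs in $N\times N'$. For nonempty $N,N'$, this is the union of $\Pi(N^-,N')$, $\Pi(N,N'^-)$ and at most four further pairs. The minimum or maximum of a tabulated function over $\Pi(N,N')$ can therefore be computed for all $N,N'\in\mathcal N$ in $O(n^2)$ total time. A constant number of lookups then detects a blocking pair in $U$ and evaluates (8) and (9).

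To test (b) we must also avoid $Z$, and for this we use representative sets in the manner of Monien [14]. Order pairs by their joins. A *$z$-summary* of a set $\Pi$ of pairs is a subset that includes, for every set $Z$ of at most $z$ clusters, the least pair of $\Pi$ avoiding $Z$, if there is one.

Every $\Pi$ has a $z$-summary of size less than $2^{z+1}$. Take its least pair $\{K,K'\}$ and, if $z>0$, add $(z-1)$-summaries of the pairs avoiding $K$ and of the pairs avoiding $K'$. A union of $z$-summaries is a $z$-summary of the union, and a $z$-summary of a $z$-summary is a $z$-summary of the original set. So the same recurrence yields constant-size $4$-summaries of all the sets $\Pi(N,N')$ in $O(n^2)$ time. Inspecting those with $N,N'\in\{T_t,V_A,V_B\}$ decides (b).

Each of the $O(n^2)$ candidates thus takes $O(\log n)$ time. $\square$

**Theorem 3.5.** *Let $F$ be regular.*

*(i) All hierarchies can be listed, each once, in nondecreasing order of backward error with delay $O(n^2\log n)$. The first $k$ require $O(kn^2)$ space.*

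*(ii) For any $\delta\ge0$, the hierarchies with backward error at most $\delta$ can be listed, each once and in no prescribed order, with the same delay in $O(n^2)$ space. For $\delta=0$ this lists $\mathrm{Out}(D)$.*

*Proof.* By Theorem 2.3 we may work with $\varepsilon$ in place of $\beta$.

(i) Start with $H_0$. After outputting a hierarchy $X$, use Lemma 3.4 to find its children, each represented by its candidate, and sort them by $\varepsilon$. Insert into a priority queue the first child of $X$ and the next sibling of $X$, where these exist. Then extract an item of least $\varepsilon$, construct its hierarchy by Lemma 3.1, and repeat.

Every hierarchy other than $H_0$ is inserted exactly once, by a hierarchy whose value of $\varepsilon$ is no larger than its own. The order of the output is therefore correct. After $k$ outputs the queue has $O(k)$ items. There are $2^{O(n\log n)}$ hierarchies, so a queue operation takes $O(n\log n)$ time.

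(ii) The hierarchies with $\varepsilon\le2\delta$ form a subtree containing $H_0$. Traverse it depth first, visiting children in a fixed order of their candidates. No stack is needed. The pivot of $Y$ is found by adding the clusters of $Y$ in increasing order while maintaining the heap of Lemma 3.1. The pivot determines both the parent and the position of $Y$ among its children. Each move in the tree thus takes $O(n^2\log n)$ time.

As in [17], output a hierarchy on entering it if its depth is even, and on leaving it otherwise. Then only a constant number of moves separates consecutive outputs. $\square$

In particular, the second hierarchy in (i) gives the exact distance from $D$ to the nearest matrix with an output other than $H_0$.

A more familiar approach to ranked listing splits the solutions by prescribing some of their features, and optimizes within each class [12]. Here even one prescribed cluster makes the optimization intractable. The following fact is analogous to the hardness of the stable-pair problem for matchings with ties [13].

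**Proposition 3.6.** *For UPGMA, WPGMA and complete linkage, it is NP-complete to decide whether a given two-element cluster belongs to some hierarchy in $\mathrm{Out}(D)$.*

*Proof.* An execution is a certificate. For hardness, take a CNF formula in which no clause contains complementary literals. Create elements $o,o',o''$ for each occurrence $o$ of a literal, an element $c$ for each clause, and two elements $y,z$. Set

- $D(o,o')=D(o',o'')=0$, and $D(o,p)=0$ for complementary occurrences $o,p$;
- $D(c,o)=1$ if $o$ is an occurrence in $c$;
- $D(c,y)=2$ and $D(y,z)=3$;
- all other entries to $8$.

The entries below $8$ form a triangle-free graph. Once an edge of this graph is joined, its dissimilarity to every other cluster is at least $4$. So every execution begins by greedily matching singletons along edges of weight $0$, then $1$, $2$ and $3$. The cluster $yz$ is formed exactly when all clause elements are matched at weight $1$.

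If they are, their partners are pairwise non-complementary, because the matching at weight $0$ was maximal. The formula is then satisfiable. Conversely, given a satisfying assignment, join $o'o''$ for every true occurrence and $oo'$ for every false one. This matching is maximal at weight $0$, and it leaves a partner for each clause. $\square$

## 4 The Backward Error of Rounded Executions

We now return to the question raised by [8]. A *rounded execution* maintains computed dissimilarities $v$, initially equal to $D$. It always joins a pair that is locally closest under $v$, and its reductions satisfy

$$-u^-\le v(AB,K)-F(v(A,K),v(B,K))\le u^+$$

for given $u^-,u^+\ge0$. The rounded formula need not be convex or commutative. Let $\eta$ be the largest value of $v(K,K')-D(K,K')$ over pairs of roots, at times when there are at least three roots.

**Theorem 4.1.** *For a regular formula and $n\ge3$, the output $H$ of any rounded execution satisfies*

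$$\beta(H)\le\tfrac12\big(\eta+(n-3)u^-\big)\le\tfrac12(n-3)(u^++u^-).$$

*Proof.* Define $\ell$ by (4), using the order of joins of the execution. We claim that

$$\ell(K,K')\le v(K,K')+(|K|+|K'|-2)u^-.$$

This holds for singletons. At step $t$ we have $v(A_t,B_t)\le v(A_t,K)$. By induction, both $\ell_t$ and $\ell(A_t,K)$ are therefore at most $v(A_t,K)+(|C_t|+|K|-3)u^-$, and likewise for $B_t$. Applying $F$ and allowing $u^-$ for the new rounding error proves the claim.

If a third root $K$ exists at step $t$, then $|C_t|\le n-1$. Hence

$$\ell_t\le v(A_t,K)+(n-3)u^-\le D(A_t,K)+\eta+(n-3)u^-,$$

and likewise for $B_t$. Lemma 2.2 gives the first inequality. A direct induction gives $v(K,K')-D(K,K')\le(|K|+|K'|-2)u^+$. So $\eta\le(n-3)u^+$, which gives the second. $\square$

The relative version applies to floating-point arithmetic. Suppose that the input is positive, $F$ is one of the formulae in (1), and each reduction has relative error at most $\gamma<1$. Then every LCP execution returns an exact output for a matrix whose entries are within a factor $\big((1+\gamma)/(1-\gamma)\big)^{(n-3)/2}$ of the input.

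For rounding to integers, the linear bound can be attained. Part (i) below concerns formula (6) of [8].

**Theorem 4.2.** *Let $n\ge3$, and consider integer matrices with every reduction rounded to an integer. The following bounds on the largest backward error hold both over all LCP executions and over all GCP executions.*

*(i) For UPGMA rounded up, it equals $(n-3)/4$.*

*(ii) For WPGMA rounded up, it lies between $\frac14\lfloor\log_2(n-2)\rfloor$ and $\frac12\log_2\frac{n-1}{2}$.*

*(iii) For WPGMA rounded down, it equals $(n-3)/4$.*

*Proof.* Every GCP execution is an LCP execution. We prove the upper bounds for LCP and the lower bounds for GCP.

*Upper bounds.* In (iii), apply Theorem 4.1 with $u^-=\frac12$ and $u^+=0$. In (i) and (ii) we have $u^-=0$, so it suffices to bound $\eta$. Consider a join of clusters of sizes $a,b$, and put $s=a+b$.

For UPGMA this join adds a rounding error of at most $(s-1)/s$. Since

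$$\frac as\cdot\frac{a-1}2+\frac bs\cdot\frac{b-1}2+\frac{s-1}s\le\frac{(s-1)(s-2)}{2s}+\frac{s-1}{s}=\frac{s-1}2,$$

induction gives $v(K,K')-D(K,K')\le(|K|+|K'|-2)/2$. Hence $\eta\le(n-3)/2$.

For WPGMA the join adds at most $\frac12$. Since $\frac14\log_2(ab)+\frac12\le\frac12\log_2s$, induction gives $v(K,K')-D(K,K')\le\frac12\log_2(|K||K'|)$. Hence $\eta\le\log_2\frac{n-1}2$.

*Lower bounds in (i) and (ii).* Take elements $a_i$ at mutual dissimilarity $0$, which the execution first assembles into a cluster $A$, and two further elements $y,z$. The positive entries $D(a_i,y)$ are chosen below, and they determine a computed value $r=v(A,y)$. Set $D(a_i,z)=D(y,z)=r$.

The execution may now form $Az$ and then $(Az)y$. Any $D'$ that has the resulting hierarchy as an exact output must satisfy $D'(A,z)\le D'(A,y)$. So the backward error is at least $(r-D(A,y))/2$.

For (i), let $D(a_i,y)=i$ for $1\le i\le n-2$, and add the $a_i$ to the cluster in this order. The computed dissimilarity to $y$ after $i$ elements is $i$, because $\lceil(i^2+i+1)/(i+1)\rceil=i+1$. Thus $r=n-2$, while $D(A,y)=(n-1)/2$.

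For (ii), put $k=\lfloor\log_2(n-2)\rfloor$. For $0\le i<2^k$, let $D(a_i,y)$ be one plus the number of ones in the binary expansion of $i$. Assemble the $a_i$ into a balanced tree, one binary digit at a time. Every join averages two consecutive integers and rounds to the larger. Thus $r=k+1$, while $D(A,y)=1+k/2$. Any remaining elements are placed at dissimilarity $k+2$ from all others.

*Lower bound in (iii).* On the elements $1,\dots,n$, put $D(1,j)=2^{j-2}-1$ for $j\ge2$, and set all other entries to $0$. Let $J_t$ be the cluster obtained by adding $2,\dots,t$ to element $1$, one at a time. Rounding down gives $v(J_t,j)=2^{j-1-t}-1$ for $j>t$. In particular $v(J_t,t+1)=0$, so a GCP execution can form $J_2,\dots,J_n$.

We claim that, for $j>t$,

$$h(J_t\,j)\ge\frac{t-1}2+2^{j-1-t}-1 .$$

This holds for $t=1$. If it holds for $t$, then $h(J_{t+1})\ge(t-1)/2$. For $j>t+1$, equation (5) then gives

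$$h(J_{t+1}\,j)\ge\frac{h(J_t\,j)+h(J_{t+1})}2\ge\frac t2+2^{j-2-t}-1,$$

which proves the claim. Hence $h(J_{n-1})\ge(n-3)/2$. Just before $J_{n-1}$ is formed, the elements $n-1$ and $n$ are roots at dissimilarity $0$. Theorem 2.3 now gives a backward error of at least $(n-3)/4$. $\square$

**Discussion:** The example in (iii) has exponentially large entries. By the induction used for (ii), however, every value computed on it is within $\log_2 n$ of its exact value. So accurate intermediate values do not guarantee a comparably small backward error.

In conclusion, for a regular formula the local and global schemes obey the same backward error bound under rounding, although their outputs may differ. The exact backward error of either output can be computed in quadratic time, and the competing hierarchies can be listed, best first, in nearly quadratic time each. We leave open whether the logarithmic factor in the delay can be removed, and whether similar results hold for Ward's method.
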